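\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Isotropy for the Planar Potts Model\\ Using Finitely Many Auxiliary States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-difference discretizations of the Potts model measure boundary length in a polygonal norm. We ask whether a local energy on the square grid can avoid this. We construct a translation-invariant nearest-neighbor energy with finitely many auxiliary states per pixel whose surface tension between two gray values is exactly Euclidean. For binary images, this is a planar lattice model with finitely many ground states, all constant, two of which have a disc as their Wulff shape. If the occupied auxiliary pixels receive a weight that vanishes slowly with the mesh size, the energy $\Gamma$-converges to the Euclidean Potts functional for gray values in a bounded interval. Conversely, consider any fixed periodic finite-range energy that is binary or contrast-invariant and charges every change of state. If minimizing out its finite-state auxiliary variable leads to a length functional, then that length is polygonal.
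\end{abstract}

\noindent{\it Keywords}: Potts model, piecewise-constant Mumford-Shah model, isotropic discretization, $\Gamma$-convergence, Wulff shape, crystallinity, Radon transform.

\section{Introduction}

When tomographic data are incomplete, the regularizer decides much of the geometry of a reconstruction. Any directional preference of its discretization is then passed on to the result. We study this effect for the Potts model
\begin{equation}\label{eq:potts}
\operatorname*{arg\,min}_u\ \gamma\,\Hc^1(J_u)+\|Au-f\|^2 .
\end{equation}
Here $u$ is piecewise constant, $\Hc^1(J_u)$ is the Euclidean length of its jump set, $A$ is the imaging operator, and $f$ is the data.

Storath, Weinmann, Frikel and Unser \cite{SWFU} replace the length by $\sum_s\omega_s\|\nabla_{p_s}u\|_0$, a weighted count of the jumps along finitely many vectors $p_s\in\Z^2$. An edge with unit normal $\nu$ then has the cost per unit length
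\begin{equation}\label{eq:norm}
\|\nu\|_{\mathcal N}=\sum_{s=1}^S\omega_s|\ip{\nu}{p_s}|,\qquad \omega_s\ge0 .
\end{equation}
Their design of vectors and weights brings \eqref{eq:norm} close to the Euclidean norm, but its unit ball is a polygon for every finite $S$. This raises the question whether the polygon is due to the particular ansatz or to locality on a planar grid.

In this paper, we first show that locality does not force a polygon. We attach to each pixel $x$ a symbol $\sigma_x$ from a finite alphabet $\Sigma$ with a blank symbol $0$, and we construct nonnegative weights for the energy
\begin{equation}\label{eq:E}
E(u,\sigma)=\sum_{s=1}^2\sum_x\Big(V_s(\sigma_x,\sigma_{x+e_s})+\omega_s(\sigma_x)\,\one[u_x\ne u_{x+e_s}]\Big).
\end{equation}
Only horizontal and vertical neighbors interact, and every change of $u$ or $\sigma$ has a positive cost. Nevertheless, the cheapest transition between two gray values on a blank background costs exactly $1$ per unit length in every direction (Theorem~\ref{thm:main}(a)). Suppose further that, on a grid of mesh size $h$, each non-blank pixel is charged $\eps_h$ with $h\ll\eps_h\ll1$. For gray values in $[0,1]$, the resulting regularizer then $\Gamma$-converges to $\Hc^1(J_u)$ (Theorem~\ref{thm:main}(b)).

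The key idea is to let the auxiliary phases form films along an edge. The thicknesses of the films act as real-valued memory. As one moves along the edge, they carry out an infinite piecewise linear recursion whose sum is the rational parametrization of the circle.

Our second result shows that these ingredients are needed. Take any fixed periodic finite-range energy, binary or contrast-invariant, which charges every change of state. It may contain many-pixel interactions and a finite-state auxiliary variable. If minimizing freely over that variable gives a length functional in the limit, then the length is polygonal; if it is symmetric, it has the form \eqref{eq:norm} (Theorem~\ref{thm:polygon}). Within this class, the ansatz of \cite{SWFU} thus already yields every possible norm. In particular, $\eps_h$ cannot be replaced by a constant, not even by zero.

The results are structural. The alphabet of our construction is very large, and we make no claim about its numerical efficiency.

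\subsection{Surface Tensions of Lattice Energies}

The limiting cost per unit length of an interface is called its surface tension. It is the support function of a convex body, the Wulff shape, and it is called crystalline if that body is a polytope. Continuum limits of lattice energies with several ground states are derived in \cite{BC}.

The closest earlier result is due to Chambolle and Kreutz \cite{CK}. They prove crystallinity in every dimension for periodic finite-range pair interactions with nonnegative weights between two states; see also \cite{BCh}. Their proof rests on a coarea formula, which is not available for general interactions. Theorem~\ref{thm:polygon} shows that, for coercive two-state energies in the plane, the conclusion survives without it. Theorem~\ref{thm:main}(a) shows that it fails in the plane once further ground states are admitted. We do not know an earlier planar example of this kind.

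That a third phase can lower an interfacial energy is classical \cite{AB}. For bulk energies, non-polyhedral behavior of planar finite-range models was obtained from Kari's tilings by Wang and Navascu\'es \cite{WN}.

\subsection{Existing Approaches to Isotropy and Related Ideas}

The Euclidean length can be reached by giving up one of the features of \eqref{eq:E}. One may let the neighborhood grow \cite{Cha,SWFU}, or the period of the weights \cite{BK}. One may also use random lattices \cite{ACR}, non-periodic weights (see \cite{PT} and the references therein), or a real-valued auxiliary field of Ambrosio--Tortorelli type \cite{BeCo}. Finite-state auxiliary variables go back to the line process of Geman and Geman \cite{GG}.

We borrow several ideas. Our recursion is a homogeneous form of the expansion of a parabola into tent functions, as used by Yarotsky \cite{Yar}. Its relaxation resembles the approximation of the Lorentz cone by Ben-Tal and Nemirovski \cite{BN}. Computing with distances between straight lines is the principle of \cite{AMP,DL}. In our setting the rules of the computation can be broken at finite cost, and the main work is to show that this never pays. The decomposition of interfaces in Section~\ref{sec:polygon} is modeled on Ornstein--Zernike theory \cite{CIV}. We also use the blow-up method of \cite{FM}.

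\subsection{Organization of the Article}

Section~\ref{sec:construction} contains the construction, starting from the recursion and ending with the convergence theorem. Section~\ref{sec:polygon} treats general energies with fixed weights. In Section~\ref{sec:application}, we return to the reconstruction problem \eqref{eq:potts}.

\section{An Isotropic Nearest-Neighbor Energy}\label{sec:construction}

We first describe a control system that generates a short arc of the circle. We realize it by polygonal partitions of the plane, combine rotated copies to cover all directions, and then pass to the pixel grid. Throughout, $\kappa\in(0,\frac1{100}]$ is a rational number that will be fixed in Proposition~\ref{prop:path}. We write $|B|$ for the length of a finite union of segments $B$.

\subsection{Basic Recursion for an Arc of the Circle}

There are eight \emph{films}, grouped into four pairs, with thicknesses $r=(a_0,b_0,\dots,a_3,b_3)$. Table~\ref{tab:modes} lists thirteen \emph{modes}, grouped into five stages. A mode $c$ has a set $I_c$ of films that may be present, and we put
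\[
\Oc_c=\{r\in[0,\infty)^8:\ r_i=0\text{ for } i\notin I_c\}.
\]
A step of size $\lambda\ge0$ in mode $c$ changes $r$ to $r+\lambda v_c$, advances by $\lambda(X_c,Y_c)$ in the plane, and costs $\lambda Z_c$. It is \emph{permitted} if $r$ and $r+\lambda v_c$ lie in $\Oc_c$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllccc}
\toprule
Stage & $I_c$ & Nonzero entries of $v_c$ & $X_c$ & $Y_c$ & $Z_c$\\
\midrule
load & $a_0,b_0$ & $a_0\colon 1$ & $\frac12-\kappa^2$ & $2\kappa$ & $\frac12+\kappa^2$\\
 & & $b_0\colon 1$ & $\frac12-\kappa^2$ & $-2\kappa$ & $\frac12+\kappa^2$\\
\midrule
copy & $a_0,b_0,a_1,b_1$ & $a_0\colon{-1},\ \ a_1\colon1$ & $\frac3{14}$ & $0$ & $\frac3{14}$\\
 & & $b_0\colon{-1},\ \ b_1\colon1$ & $\frac3{14}$ & $0$ & $\frac3{14}$\\
\midrule
fold & $a_k,b_k,a_l,b_l$ & $a_k\colon{-1},\ \ b_k\colon{-1},\ \ a_l\colon\frac12$ & $\frac37+2\kappa^2$ & $0$ & $\frac37-2\kappa^2$\\
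 & & $a_k\colon{-1},\ \ b_l\colon\frac14$ & $\frac3{14}$ & $0$ & $\frac3{14}$\\
 & & $b_k\colon{-1},\ \ b_l\colon\frac14$ & $\frac3{14}$ & $0$ & $\frac3{14}$\\
\bottomrule
\end{tabular}
\caption{The modes. There are three fold stages, with $(k,l)=(1,2),(2,3),(3,1)$.}\label{tab:modes}
\end{table}

For $a,b\ge0$ let $G(a,b)=ab/(a+b)$, with $G(0,0)=0$. This function is Lipschitz. For $a+b>0$ and $0\le m\le\min(a,b)$, a direct calculation gives
\begin{equation}\label{eq:fold}
\frac m2+G\Big(\frac m2,\frac{a+b-2m}4\Big)=m-\frac{m^2}{a+b}\le G(a,b),
\end{equation}
with equality for $m=\min(a,b)$.

\begin{lemma}\label{lem:run}
For each $\theta\in[-1,1]$, there is an infinite sequence of permitted steps, starting from $r=0$ and with $r\to0$, whose total displacement is $(1-\kappa^2\theta^2,2\kappa\theta)$. Its total cost is $1+\kappa^2\theta^2$, which is the Euclidean length of the displacement.
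\end{lemma}

\begin{proof}
Load $a_0=(1+\theta)/2$ and $b_0=(1-\theta)/2$, and copy both to pair $1$. Then run through the fold stages cyclically. In each of them, apply the first mode with size $m=\min(a_k,b_k)$, and remove the rest of pair $k$ by the second or third mode.

Each fold stage divides the total thickness by $4$. The copy and fold stages therefore remove the total amount $1+\frac43=\frac73$. By the equality case of \eqref{eq:fold}, the sizes $m$ add up to $2G(a_0,b_0)=(1-\theta^2)/2$. Hence the horizontal displacement is
\[
\tfrac12-\kappa^2+\tfrac3{14}\cdot\tfrac73+\kappa^2(1-\theta^2)=1-\kappa^2\theta^2 .
\]
The cost is obtained by reversing the sign of $\kappa^2$. The vertical displacement is $2\kappa(a_0-b_0)=2\kappa\theta$.
\end{proof}

For the opposite inequality, we test with the unit vectors
$\zeta_\theta=(1-\kappa^2\theta^2,2\kappa\theta)/(1+\kappa^2\theta^2)$, $\theta\in\R$. The table gives
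\begin{equation}\label{eq:q}
Z_c-\ip{\zeta_\theta}{(X_c,Y_c)}=\frac{\kappa^2\,q_c(\theta)}{1+\kappa^2\theta^2},\qquad
q_c(\theta)=\begin{cases}
\theta^2\mp4\theta+2&\text{for the two load modes},\\
\frac67\theta^2-4&\text{for the first mode of a fold stage},\\
\frac37\theta^2&\text{otherwise}.
\end{cases}
\end{equation}
For $|\theta|>4$ all $q_c$ are positive. For the remaining $\theta$, negative terms are compensated by a nonlinear potential.

\begin{lemma}\label{lem:potential}
For $|\theta|\le4$, there is a function $\Psi\colon\R^8\to\R$, with an absolute bound on its Lipschitz constant, such that every permitted step satisfies
$\Psi(r+\lambda v_c)-\Psi(r)\le\lambda q_c(\theta)$.
\end{lemma}

\begin{proof}
Let $\ell(a,b)=\frac14\big((1-\theta)^2a+(1+\theta)^2b\big)$. Minimizing over $\theta$ shows $\ell\ge G$. Moreover, $\ell(a,b)\le7(a+b)$. On the orthants of the load, copy and fold stages, respectively, we define
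\begin{align*}
\Phi&=\ell(a_0,b_0),\\
\Phi&=\min\big\{\ell(a_0+a_1,b_0+b_1),\ G(a_0+a_1,b_0+b_1)+7(a_0+b_0)\big\},\\
\Phi&=\max_{0\le m\le\min(a_k,b_k)}\Big\{\frac m2+G\Big(a_l+\frac m2,\ b_l+\frac{a_k+b_k-2m}4\Big)\Big\}.
\end{align*}
Where two different orthants meet, at most one pair is nonzero. There, all applicable formulas give $\ell(a_0,b_0)$ for pair $0$, and $G(a_k,b_k)$ for a pair $k\ge1$ by \eqref{eq:fold}. So $\Phi$ is well defined.

Each formula is Lipschitz. Two points in different orthants can be joined through their projections onto the intersection without increasing their $\ell^1$ distance. Hence $\Phi$ is Lipschitz on the union of the orthants, and we extend it to a Lipschitz function on $\R^8$.

In the load modes, $\Phi$ grows at the rate $(1\mp\theta)^2/4$. In the copy modes, neither entry of the minimum grows. In the second and third fold modes, the expression in braces is unchanged and the range of $m$ can only shrink. In the first fold mode, the expression for $m$ after a step of size $\lambda$ equals the expression for $m+\lambda$ before the step, minus $\lambda/2$. Thus $\Phi$ drops by at least $\lambda/2$. We set
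\[
\Psi=8\Phi-\theta^2\Big(a_0+b_0+\frac47\sum_{k=1}^3(a_k+b_k)\Big).
\]
The term in parentheses changes at the rates $1$, $-\frac67$ and $-\frac37$ in the three cases of \eqref{eq:q}. This yields the claim.
\end{proof}

\subsection{Realization by Films}\label{sec:films}

We use coordinates $(t,y)$ in the plane. A \emph{phase} is either blank or a pair $(c,J)$, where $c$ is a mode and $\emptyset\ne J\subset I_c$ is the set of films present at a point. We read $(c,\emptyset)$ as blank. A \emph{layer} is a phase-valued function that is constant on each of finitely many bounded polygons and blank elsewhere.

If $c$ is the $j$th mode of its stage, we give a film $i\in I_c$ the age $j$ if the stage fills the pair of $i$, and the age $3+j$ if it empties that pair. The age of $(c,J)$ is the sum of the ages of the films in $J$. We distinguish four kinds of walls between different phases.
\begin{itemize}
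\item A \emph{base} has blank below and $(c,J)$ above, where $J$ contains the support of $v_c$. Its direction is $(X_c,Y_c)$.
\item A \emph{top} has $(c,J)$ below and $(c,J')$ above, where $J'\subsetneq J$. Its direction is $(X_c,Y_c+v_{c,i})$ for every $i\in J\setminus J'$.
\item A \emph{switch} is vertical. It has $(c,J)$ on the left and a phase $(c',J)$ of greater age on the right.
\item Every other wall is a \emph{fault}.
\end{itemize}
Per unit length, a base costs $Z_c/\|(X_c,Y_c)\|_2=1+O(\kappa^2)$, a fault costs $1$, and tops and switches cost nothing. We denote the total cost of a layer $\rho$ by $H(\rho)$.

The same total can be written with strictly positive costs. Put
\[
g(c,J)=\big(\eta^2\,\mathrm{age}(c,J),\,-\eta\,\#J\big),
\]
so that $g=0$ on the blank phase. To the cost of a wall with unit normal $n$ pointing to the side $+$, add $\ip{g^+-g^-}{n}$. By the divergence theorem, these additions sum to zero. They amount to at least $\eta^2$ on switches, at least $\eta|n_2|-O(\eta^2)$ on tops, and $O(\eta)$ on all other walls. For a small fixed $\eta>0$, all \emph{modified costs} are therefore positive. We use them only in Section~\ref{sec:grid}.

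A finite sequence of steps from Lemma~\ref{lem:run} defines a layer. Let $y(t)$ be the path traced by the steps, and let $r(t)$ and $c(t)$ be the current thicknesses and mode. Give the point $(t,y)$ the phase
\begin{equation}\label{eq:model}
\big(c(t),\ \{i:\ y(t)<y<y(t)+r_i(t)\}\big).
\end{equation}
The path consists of bases. All other walls are tops or switches, except for a vertical fault at the right end. If we stop after $k$ fold stages, that fault has length at most $4^{-k}$.

The next lemma applies to arbitrary layers. Their only advantage over permitted steps comes from bases lying above one another.

\begin{lemma}\label{lem:layer}
There is an absolute constant $C_0$ such that the following holds if $C_0\kappa^2\le1$. Let $B$ be the union of the bases of a layer $\rho$, let $\tau$ be their unit tangent pointing to the right, and let $n(t)$ be the number of bases on the vertical line at $t$. Then, for $|\theta|\le4$,
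\[
H(\rho)\ \ge\ \int_B\ip{\zeta_\theta}{\tau}\,d\Hc^1-C_0\kappa^2\int(n(t)-1)_+\,dt .
\]
\end{lemma}

\begin{proof}
Let $D$ be the length of the faults and $N=\int(n-1)_+\,dt$. Let $r_i(t)$ be the length of the part of the vertical line at $t$ on which film $i$ is present. The function $r$ is piecewise affine with compact support. Since switches preserve $J$, it jumps only at vertical faults.

We disregard the finitely many vertical lines through vertices. We call one of the other lines regular if it meets no fault and at most one base. A regular line without a base is blank. A regular line with a base of mode $c$ meets only tops above it. In that case $r(t)\in\Oc_c$, and the prescribed directions give $r'(t)=v_c/X_c$. Here we use that all films in the support of $v_c$ are present at the base. By Lemma~\ref{lem:potential}, almost every such line satisfies
\[
\frac d{dt}\Psi(r(t))\le \frac{q_c(\theta)}{X_c}.
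\]

Now consider an irregular line that meets $d(t)$ faults. On it, $n\le2(n-1)_++d$. Going upward, each top removes at least one film, and each base or fault adds at most four. So the line meets at most $4(n+d)$ tops. Bases and tops have bounded slopes, a fault contributes at most its length to the variation of $r_i$, and $\int d\le D$. Hence the variation of $r$ over the irregular lines, together with its jumps, is at most $C(N+D)$. The integral of $n$ over these lines obeys the same bound.

The total change of $\Psi(r(t))$ is zero, and $q_c/X_c$ is bounded. It follows that
\[
\int\ \sum_{\text{bases at }t}\frac{q_c(\theta)}{X_c}\,dt\ \ge\ -C_0(N+D).
\]
By \eqref{eq:q}, the bases cost at least $\int_B\ip{\zeta_\theta}\tau\,d\Hc^1-C_0\kappa^2(N+D)$. Adding the cost $D$ of the faults completes the proof.
\end{proof}

\subsection{Extension to All Directions}

Rotations with rational matrices are dense. We choose at most $4/\kappa$ of them such that every line makes an angle of at most $\kappa$ with one of the rotated $t$-axes. A \emph{field} $\rho=(\rho_j)_j$ consists of one layer in each rotated coordinate system. We put $H(\rho)=\sum_jH(\rho_j)$. We write $B_j$ for the union of the bases of $\rho_j$, and $B=\bigcup_jB_j$.

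An edge of the image will be allowed to follow $B$ free of charge. The next inequality says that this gives no shortcut.

\begin{proposition}\label{prop:path}
If $\kappa$ is small enough, then every field $\rho$ and every polygonal path $\Lambda$ from $p$ to $q$ satisfy
\[
H(\rho)+|\Lambda\setminus B|\ \ge\ \|q-p\|_2 .
\]
\end{proposition}

\begin{proof}
We may assume that $p\ne q$ and that $\Lambda$ is simple. Let $\zeta=(q-p)/\|q-p\|_2$. We write $\tau$ for unit tangents, oriented from $p$ to $q$ on $\Lambda$. Let $\Lambda^-$ be the part of $\Lambda$ where $\ip\zeta\tau\le\frac12$.

Call a layer central if, in its coordinates, $\zeta$ or $-\zeta$ equals some $\zeta_\theta$ with $|\theta|\le4$. Its axis is then within the angle $8\kappa$ of $\pm\zeta$. Put $\beta=\max\{|\ip\zeta\tau|,\frac34\}$. In a layer that is not central, each base costs at least $\beta$ per unit length, by \eqref{eq:q} and since $\kappa$ is small. On the bases of a central layer, $\beta=|\ip\zeta\tau|$, and Lemma~\ref{lem:layer} applies.

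We estimate its error term. Successive crossings of $\Lambda$ with a line $\{t=\text{const}\}$ have opposite orientations. For a central layer, the crossings of one orientation all belong to $\Lambda^-$. So the number of crossings exceeds $1$ by at most twice the number of those in $\Lambda^-$. Integrating in $t$ gives
\[
\int(n_j(t)-1)_+\,dt\le|B_j\setminus\Lambda|+2|\Lambda^-| .
\]
Let $U=\sum_j|B_j\setminus\Lambda|$. Summing over the at most $4/\kappa$ layers and using $\beta\le1$, we obtain
\begin{align*}
H(\rho)+|\Lambda\setminus B|
&\ge\int_\Lambda\beta\,d\Hc^1+\tfrac34U-C_0\kappa^2U-8C_0\kappa|\Lambda^-|\\
&\ge\int_\Lambda\ip\zeta\tau\,d\Hc^1+\big(\tfrac34-C_0\kappa^2\big)U+\big(\tfrac14-8C_0\kappa\big)|\Lambda^-| .
\end{align*}
The last integral equals $\|q-p\|_2$, and both coefficients are positive for small $\kappa$.
\end{proof}

From now on, $\kappa$ is fixed.

\subsection{Passage to the Pixel Grid}\label{sec:grid}

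The bases, tops and switches of all layers have finitely many directions, all rational. Through every point of $\Z^2$, draw the lines with these directions and the two axis directions. They cut each pixel $x+[0,1]^2$ into the same finite set of cells. A \emph{mesh field} assigns a phase in each layer to each cell. We fix a point $o\in(0,1)^2$ on none of the lines and call $x+o$ the sample point of the pixel $x$.

The common side of two adjacent pixels is \emph{open} if two conditions hold. Within distance $5$ of its midpoint, $B$ coincides with a single straight line. Further, this line separates the two sample points. All other sides are closed.

We obtain nearest-neighbor weights by the usual block recoding. Let $\Sigma$ be the finite set of mesh fields on the square $(-7,8)^2$, and let $0$ be the blank one. We read $\sigma_x$ as a picture of $x+(-7,8)^2$. The weights in \eqref{eq:E} are as follows.
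\begin{itemize}
\item We set $\omega_s(\sigma_x)=0$ if the side between $x$ and $x+e_s$ is open in the picture $\sigma_x$, and $\omega_s(\sigma_x)=10$ otherwise.
\item If $\sigma_x$ and $\sigma_{x+e_s}$ disagree on their overlap, $V_s(\sigma_x,\sigma_{x+e_s})$ is a large constant $M$.
\item If they agree, $V_s$ is the integral of the modified wall costs of the joint picture against a weight $\pi_s(\cdot-x)$. Here $\pi_s$ is continuous and positive exactly on the union of the two open squares. It is normalized by $\sum_{s,x}\pi_s(\cdot-x)=1$.
\end{itemize}
If $\sigma$ consists of the pictures of a mesh field $\rho$ with bounded support, then the $V$-terms add up to $H(\rho)$. If two agreeing neighbors have different symbols, or if the side between them is open, their joint picture contains a wall. Hence there is $c_0>0$ such that
\begin{equation}\label{eq:peierls}
\text{each pair of neighbors with }(u_x,\sigma_x)\ne(u_{x+e_s},\sigma_{x+e_s})\text{ contributes at least }c_0\text{ to }E.
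\end{equation}

\begin{lemma}\label{lem:lower}
Let $M$ be large enough, and let $\sigma$ be blank outside a finite set. For every path of distinct pixel sides from $p$ to $q$, the sum of all $V$-terms and of the weights $\omega_s$ along the path is at least $\|q-p\|_2-5$.
\end{lemma}

\begin{proof}
Define a mesh field $\rho$ by reading each pixel from its own picture. The picture $\sigma_x$ agrees with $\rho$ unless there is a disagreeing pair within distance $20$ of $x$. Each disagreeing pair thus affects a bounded number of terms, whose values for $\rho$ are bounded independently of $M$. For large $M$, we may therefore assume that $\sigma$ consists of the pictures of $\rho$.

For the $k$th side of the path, choose a point $z_k$. If the side is closed, take its midpoint. If it is open, take the point of $B$ on the segment between the two sample points. Then $z_k$ is within distance $2$ of the midpoint, so $\|z_{k+1}-z_k\|_2\le5$. If two consecutive sides are open, their lines coincide and $[z_k,z_{k+1}]\subset B$. The polygonal path through the $z_k$ hence has length at most $10$ per closed side outside $B$. Proposition~\ref{prop:path} gives the assertion.
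\end{proof}

\begin{lemma}\label{lem:upper}
Let $\delta>0$, and let $S$ be a segment separating two gray values. There are a pixel image $u$ and symbols $\sigma$ that realize this edge with energy at most $(1+\delta)|S|+K$. Here $\sigma$ is blank, and $u$ has the given values, at distance more than $K$ from $S$. The constant $K$ depends only on $\delta$ and the direction of $S$.
\end{lemma}

\begin{proof}
Let $\delta'>0$ be small. Choose a layer whose axis is within the angle $\kappa$ of a unit tangent $\zeta$ of $S$. In its coordinates, $\zeta=\zeta_\theta$ with $|\theta|<1$. We approximate $\theta$ by a rational number and stop the sequence of Lemma~\ref{lem:run} late. Then \eqref{eq:model} gives a layer with rational vertices, whose base path has a chord $P$ with
\[
\big\|P/\|P\|_2-\zeta\big\|_2\le\delta',\qquad H\le(1+\delta')\|P\|_2 .
\]
We dilate it by a large integer such that all vertices lie in $\Z^2$ and such that $\delta'\|P\|_2$ exceeds both $100$ and the number of vertices. With all other layers blank, it is now a mesh field.

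Mark points on $S$ at intervals of $(1+3\delta')\|P\|_2$, and place an integer translate of this field with its starting point next to each of them. The projections of the translates onto the axis are more than $100$ apart. Join consecutive base paths by segments, which have length $O(\delta'\|P\|_2)$. Give each pixel the gray value of the side of the resulting curve on which its sample point lies, and let $\sigma$ consist of the pictures of the field.

Every jump of $u$ is across an open side, except near the vertices and the joining segments. Each translate thus accounts for an energy of at most $(1+C\delta')\|P\|_2$ with an absolute constant $C$. The two ends of $S$ contribute a bounded amount.
\end{proof}

\subsection{Convergence}

For a unit vector $\nu$ and a disc $Q$ with center $z$, let $w_\nu$ be the configuration with $\sigma=0$ and $u_x=\one[\ip{x-z}\nu>0]$. Let $m(\nu,Q)$ be the least energy of the pairs of neighbors meeting $Q$, among all configurations that equal $w_\nu$ outside $Q$.

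Further, let $\Omega=(0,1)^2$ and $1/h\in\mathbb N$. We identify an image $u$ on the grid of mesh size $h$ with a function on $\Omega$ that is constant on the pixels. With the sums in \eqref{eq:E} restricted to this grid, we define
\[
P_h(u)=h\,\min_\sigma\big(E(u,\sigma)+\eps_h\,\#\{x:\sigma_x\ne0\}\big),
\]
and $P_h=\infty$ for all other functions. We call $u$ piecewise constant if it is constant on the sets of an at most countable partition of finite total perimeter. We set $P(u)=\Hc^1(J_u)$ for such $u$ and $P(u)=\infty$ otherwise.

We use three standard facts.
\begin{itemize}
\item[(F1)] A uniformly bounded sequence of piecewise-constant functions on $\Omega$ with bounded jump length has a subsequence converging in $L^1$ to a piecewise-constant function \cite[Theorem 4.25]{AFP}.
\item[(F2)] If a Radon measure $\mu$ satisfies $\limsup_{r\to0}\mu(B_r(z))/(2r)\ge1$ at every point $z$ of a Borel set $J$, then $\mu(J)\ge\Hc^1(J)$ \cite[Theorem 2.56]{AFP}.
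\item[(F3)] A piecewise-constant function on $\Omega$ with finitely many values is an $L^1$ limit of functions with values in the same set and with polygonal jump sets, such that the jump lengths converge \cite{BCG}.
\end{itemize}

\begin{theorem}\label{thm:main}
The energy \eqref{eq:E} constructed above satisfies \eqref{eq:peierls}, vanishes for constant $u$ and blank $\sigma$, and has the following properties.
\begin{itemize}
\item[(a)] For every unit vector $\nu$, we have $m(\nu,Q)/\operatorname{diam}Q\to1$ as $\operatorname{diam}Q\to\infty$. This holds both for real and for binary gray values.
\item[(b)] If $\eps_h\to0$ and $\eps_h/h\to\infty$, then $P_h$ $\Gamma$-converges to $P$ in $L^1(\Omega;[0,1])$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Thresholding $u$ does not increase $E$, so we may take $u$ binary. At each pixel corner, an even number of sides then carry a jump. Away from $Q$, these sides form two infinite staircases. Cut both off at a bounded distance from $Q$. The remaining finite graph has exactly two vertices of odd degree, so it contains a path between them. Only a bounded number of the sides on this path are not counted in $m(\nu,Q)$. Lemma~\ref{lem:lower} yields
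\begin{equation}\label{eq:cell}
m(\nu,Q)\ge\operatorname{diam}Q-C .
\end{equation}
For the upper bound, apply Lemma~\ref{lem:upper} to the diameter orthogonal to $\nu$, shortened by a bounded amount at both ends.

(b) We begin with the lower bound. Let $u_h\to u$ with $P_h(u_h)$ bounded, and let $\sigma_h$ be optimal. By \eqref{eq:peierls} and (F1), $u$ is piecewise constant. The non-blank pixels have area $O(h/\eps_h)$, which tends to zero. Let $\mu_h$ be the measure that places each term of $hE(u_h,\sigma_h)$ at its pixel side. Along a subsequence realizing the lower limit, $\mu_h$ converges weakly-$*$ to a measure $\mu$.

Fix $z\in J_u$ with normal $\nu$ and traces $u^+>u^-$. Threshold $u_h$ at $(u^++u^-)/2$, and call a pixel wrong if the resulting state $(u_x,\sigma_x)$ differs from that of $w_\nu$. Let $\delta>0$. For all small $r$, and then all small $h$, the wrong pixels cover an area of at most $\delta^2r^2$ in $B_r(z)$.

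By averaging, there is a circle about $z$ with radius between $(1-\delta)r$ and $(1-\delta/2)r$ that has at most $C\delta r/h$ wrong pixels within distance $5h$. Replace the configuration by $w_\nu$ outside this circle. This changes at most $C\delta r/h$ of the terms meeting the enclosed disc. Now \eqref{eq:cell} gives
\[
\mu_h(B_r(z))\ge2(1-\delta)r-C\delta r-Ch .
\]
We let $h\to0$, then $r\to0$, and then $\delta\to0$. By (F2), $\liminf P_h(u_h)\ge\mu(J_u)\ge\Hc^1(J_u)$.

For the upper bound, note that merging all but finitely many segments of $u$ does not increase the jump length. By (F3), it therefore suffices to treat polygonal $u$. Apply Lemma~\ref{lem:upper} to each edge, dilated by $1/h$. Near the vertices, we leave a bounded number of pixels blank so that the constructions for different edges do not interact. For fixed $\delta$, this produces $u_h\to u$ with $O(1/h)$ non-blank pixels, and
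\[
P_h(u_h)\le(1+\delta)\Hc^1(J_u)+O(h)+O(\eps_h).
\]
Letting $h\to0$ and then $\delta\to0$ finishes the proof.
\end{proof}

For binary $u$, the energy \eqref{eq:E} is a lattice model with the finite state space $\{0,1\}\times\Sigma$. By \eqref{eq:peierls}, its ground states, that is, its configurations of zero energy, are constant. Part (a) says that the Wulff shape between the ground states $(0,0)$ and $(1,0)$ is the unit disc.

\section{General Energies with Fixed Weights}\label{sec:polygon}

In Theorem~\ref{thm:main}, the films are confined by a boundary condition or by the weight $\eps_h$. We now show that, without such a device, only polygonal lengths can arise. The plan is to cut an interface into pieces that are either small or wasteful.

Let $\Sigma$ be any finite set, possibly a single point. We consider configurations $w=(u,\sigma)\colon\Z^2\to\Gc\times\Sigma$ and a density $W(x,w)\ge0$ with the following properties for some $R\in\mathbb N$.
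\begin{itemize}
\item[(W1)] $W(x,w)$ depends only on $x$ modulo $R\Z^2$ and on the restriction of $w(x+\cdot)$ to $[-R,R]^2$.
\item[(W2)] Either $\Gc=\{0,1\}$, or $\Gc=[0,1]$ and $W$ is invariant under injective relabeling of the gray values.
\item[(W3)] If $w(x)\ne w(x+e_s)$, then $W(x',w)>0$ for some $x'$ with $\|x'-x\|_\infty\le R$.
\end{itemize}
We call a pixel active if $W(x,w)>0$. Since $W$ takes finitely many values, the energy of a region is comparable to its number of active pixels. For an open set $U$, put
\[
F_h(u,U)=h\,\min_\sigma\sum_{hx\in U}W(x,(u,\sigma)).
\]

\begin{theorem}\label{thm:polygon}
Assume (W1)--(W3). Let $\varphi\colon\R^2\to\R$ be convex, positively $1$-homogeneous, and positive away from $0$. Suppose that, for every bounded convex open set $U$ and every set $F$ of finite perimeter with inner normal $\nu$, the $\Gamma$-limit of $F_h(\cdot,U)$ in $L^1(U)$ at $\one_F$ equals $\int_{U\cap\partial^*F}\varphi(\nu)\,d\Hc^1$. Then
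\[
\Kc=\{\xi\in\R^2:\ip\xi m\le\varphi(m)\text{ for all }m\in\R^2\}
\]
is a polygon whose sides have rational directions. If $\varphi$ is even, it is of the form \eqref{eq:norm}.
\end{theorem}

\subsection{A Lower Bound at a Fixed Scale}

Let $\chi=\one_{\{u=1\}}$, and let $\nabla\chi$ be its vector of forward differences. Put $\psi(z)=(1-|z_1|)_+(1-|z_2|)_+$. For $r\in R\mathbb N$, the functions $\psi_k(x)=\psi(x/r-k)$, $k\in\Z^2$, form a partition of unity. We set
\[
m_k=\sum_x\psi_k(x)\nabla\chi(x),\qquad E_k=\sum_x\psi_k(x)W(x,w),\qquad \bar E_k=\sum_{\|x-rk\|_\infty<2r}W(x,w).
\]

\begin{lemma}\label{lem:cells}
For every $\delta>0$ and all large $r\in R\mathbb N$, we have $\varphi(m_k)\le E_k+\delta\bar E_k$ for all $w$ and $k$.
\end{lemma}

\begin{proof}
Suppose that this fails along a sequence $r\to\infty$. By periodicity, we may take $k=0$. Summation by parts bounds $\|m_0\|_2$ by $C/r$ times the number of pixels in $[-r-1,r+1]^2$ on which $\chi$ takes its less frequent value. By (W3) and the relative isoperimetric inequality,
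\[
\delta\bar E_0<\varphi(m_0)\le C\min\{r,\bar E_0^2/r\}.
\]
So $\bar E_0/r$ is bounded and bounded away from zero. Along a subsequence, $\chi(r\,\cdot)$ converges in $L^1((-1,1)^2)$ to some $\one_F$ of bounded variation, and $m_0/r\to\int\psi\,dD\one_F$.

By (W2), we may move all gray values other than $1$ into $[0,1/r]$. Then $u(r\,\cdot)$ also converges to $\one_F$. The sets $\{\psi>\lambda\}$ are convex. The hypothesis of the theorem, Fatou's lemma and Jensen's inequality give
\[
\liminf E_0/r\ \ge\ \int_{\partial^*F}\psi\,\varphi(\nu)\,d\Hc^1\ \ge\ \lim\varphi(m_0)/r .
\]
This is a contradiction, because $\delta\bar E_0/r$ stays away from zero.
\end{proof}

\subsection{Decomposition of an Interface}

Fix $\xi_0\in\partial\Kc$. All $m$ with $\ip{\xi_0}m=\varphi(m)$ satisfy $\ip{\xi_0}m\ge c\|m\|_2$. The nonzero ones therefore have a positive inner product with some primitive integer vector whose direction is close to that of $\xi_0$. The hypotheses of the theorem are invariant under unimodular changes of coordinates, up to enlarging $R$. So we may assume that this vector is $e_2$. By compactness of the unit circle, there is $C_1$ with
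\begin{equation}\label{eq:cone}
\|m\|_2\le C_1\big(\ip m{e_2}+C_1(\varphi(m)-\ip\xi m)\big)
\end{equation}
for all $m\in\R^2$ and all $\xi\in\Kc$ in a neighborhood of $\xi_0$. Below, $\xi$ ranges over this neighborhood, and constants do not depend on $\xi$ unless indicated.

An \emph{interface} is a configuration that equals a state $w^+$ far up in each column and a state $w^-$ far down. We require that $w^+$ and $w^-$ have the gray values $1$ and $0$, and that $W$ vanishes on both constant configurations. Given $L\ge R$, a \emph{cut} is a point $(t,y)\in R\Z^2$ such that
\[
w(x)=w^\pm\quad\text{whenever }|x_1-t|\le R\text{ and }\pm(x_2-y)>L .
\]
Its \emph{type} is the restriction of $w((t,y)+\cdot)$ to the band $|x_1|\le R$, up to relabeling the gray values other than $0$ and $1$. There are finitely many types.

Two cuts $(t,y)$ and $(t',y')$ with $t<t'$ bound a \emph{piece}. Its energy, normal and excess are
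\[
\Ec=\sum_{t\le x_1<t'}W(x,w),\qquad n=(y-y',\,t'-t)\in\Z^2,\qquad \Delta=\Ec-\ip\xi n .
\]
The sum of $\nabla\chi$ over the piece is $n+O(L)$. By (W3), it follows that
\begin{equation}\label{eq:n}
\|n\|_2\le C(\Ec+1).
\end{equation}
A piece is \emph{irreducible} if no cut lies strictly between $t$ and $t'$.

\begin{lemma}\label{lem:pieces}
One can choose $L$ such that the following holds.
\begin{itemize}
\item[(i)] For each $\delta>0$, there is $C_\delta$ such that every piece satisfies $\Delta\ge-32\delta\Ec-C_\delta$.
\item[(ii)] There are $c,C>0$ such that every irreducible piece satisfies $\Delta\ge c\,\Ec-C$.
\end{itemize}
\end{lemma}

\begin{proof}
Keep $w$ on $t-R\le x_1\le t'+R$, and continue it to the left and right by horizontal steps from $w^-$ to $w^+$ at the heights $y$ and $y'$. Given $\delta$, choose a large $r$ as in Lemma~\ref{lem:cells}. Then
\begin{equation}\label{eq:Dk}
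\Delta_k:=E_k+2\delta\bar E_k-\ip\xi{m_k}\ \ge\ \delta\bar E_k+\big(\varphi(m_k)-\ip\xi{m_k}\big),
\end{equation}
and both terms on the right are nonnegative. Let $S_j=\sum_{k_1=j}\Delta_k$. We sum over those $j$ for which the strip $|x_1-rj|<r$ meets the piece. Each pixel is counted in at most $16$ of the $\bar E_k$, so
\begin{equation}\label{eq:sum}
0\le\sum_jS_j\le\Delta+32\delta\Ec+C(\delta,r,L).
\end{equation}
This proves (i) for every $L$.

By \eqref{eq:cone} and \eqref{eq:Dk}, there are $C_2,C_3>0$, independent of $\delta$ and $r$, with
\begin{equation}\label{eq:Ek}
E_k\le C_2\ip{m_k}{e_2}+C_3\Delta_k .
\end{equation}
Since $\chi$ passes from $0$ to $1$ in each column, we have $\sum_{k_1=j}\ip{m_k}{e_2}=r$.

We claim that a strip with $S_j\le\eps r$ contains a cut, if $\eps$ is small and $L$ is large. Call an index $k$ with $k_1=j$ quiet if $\bar E_k=0$. Then $w$ is constant near the support of $\psi_k$. By \eqref{eq:Dk}, at most $N=N(\eps,\delta,r)$ indices are not quiet. Let $k^-$ be the highest quiet index at which $\chi=0$, and let $k^+$ be the next quiet index above it. Then $\chi=1$ at $k^+$, and $k_2^+-k_2^-\le N+1$.

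The sums of $\ip{m_k}{e_2}$ over $k_2\le k_2^-$ and over $k_2\ge k_2^+$ both telescope to zero. By \eqref{eq:Ek}, the region
\[
|x_1-rj|\le r/2,\qquad x_2\notin(rk_2^-,rk_2^+)
\]
thus has energy at most $2C_3\eps r$. It contains on the order of $r/R$ disjoint bands $|x_1-t''|\le2R$ with $t''\in R\Z$. For a small $\eps$, independent of $\delta$ and $r$, one of them has no active pixel in this region. By (W3), there is a cut at $t''$ if $L=r(N+1)+2R$. This proves the claim.

In an irreducible piece, we therefore have $S_j>\eps r$ for all but a bounded number of $j$. Summing \eqref{eq:Ek} gives
\[
\Ec\le\sum_j(C_2r+C_3S_j)\le C_4\sum_jS_j+Cr,\qquad C_4=C_2/\eps+C_3 .
\]
We choose $\delta=1/(64C_4)$, then $r$, and then $L$. With \eqref{eq:sum}, we obtain $\Ec\le2C_4\Delta+C$, which is (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:polygon}}

Let $T$ be the number of types. If one piece ends with the type with which another begins, we can concatenate them after a translation in $R\Z^2$ and a relabeling. By (W1), energies and normals add. A \emph{loop} is a concatenation of at most $T$ irreducible pieces that begins and ends with the same type.

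Repeating a loop many times and applying Lemma~\ref{lem:pieces}(i) shows that it satisfies $\Delta\ge-32\delta\Ec$ for every $\delta$. So $\Delta\ge0$. By Lemma~\ref{lem:pieces}(ii), there is $\Ec_0$ such that all loops with $\Ec>\Ec_0$ satisfy $\Delta\ge c\,\Ec/2$. The loops with $\Ec\le\Ec_0$ give rise to a finite set $\mathcal L$ of pairs $(\Ec,n)$, because of \eqref{eq:n} and because $W$ takes finitely many values. This set does not depend on $\xi$.

We claim that every $\xi\in\partial\Kc$ near $\xi_0$ satisfies $\ip\xi n=\Ec$ for some $(\Ec,n)\in\mathcal L$. Suppose that some $\xi$ does not. Then, by \eqref{eq:n}, there is $c_\xi>0$ such that all loops satisfy $\Delta\ge c_\xi n_2$. Any piece is a concatenation of irreducible ones, and we can remove loops from this sequence until fewer than $T$ pieces remain. Using Lemma~\ref{lem:pieces}(ii) for the rest and decreasing $c_\xi$, we find that every piece satisfies
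\begin{equation}\label{eq:gap}
\Delta\ge c_\xi n_2-C .
\end{equation}

To contradict this, choose a unit vector $\nu$ with $\ip\xi\nu=\varphi(\nu)$. By \eqref{eq:cone}, $\nu_2>0$. Take a recovery sequence $w_h$ for the half-plane $\{\ip z\nu>0\}$ in the parallelogram $U=\{|z_1|<2,\ |\ip z\nu|<1\}$. Fix a small $\eta>0$. The lower bound in $U\cap\{|\ip z\nu|<\eta\}$ accounts for the entire limit energy. Hence only $o(1/h)$ active pixels lie in the rest of $U$.

In each of the regions $\eta<\pm\ip z\nu<2\eta$, we can thus find a strip orthogonal to $\nu$, of any fixed width in pixels, without active pixels. Along its middle, $w_h$ is a constant state of zero energy. By the convergence in $L^1$, we can choose the strips such that the two gray values are close to $1$ and $0$. After relabeling, they equal $1$ and $0$.

We extend these states beyond the strips, which adds no energy. For $|z_1|>2-\eta$, we continue by horizontal steps at the heights of the line $\ip z\nu=0$. The two seams cost $O(\eta/h)$, and there are cuts next to them. If $l$ is the length of the line between the seams, the piece between these cuts has
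\[
n=l\nu/h+O(1),\qquad \Ec\le\big(l\varphi(\nu)+O(\eta)+o(1)\big)/h .
\]
So $\Delta\le(O(\eta)+o(1))/h$, while $n_2\ge3/h$. For small $\eta$, this contradicts \eqref{eq:gap}, and the claim follows.

By compactness, $\partial\Kc$ is covered by finitely many lines with integer normals. Hence $\Kc$ is a polygon with rational side directions. If $\varphi$ is even, $\Kc$ is centrally symmetric and therefore a sum of segments $\omega_s[-p_s,p_s]$ with $p_s\in\Z^2$. Its support function $\varphi$ is then given by \eqref{eq:norm}. \qed

\section{Application to Image Reconstruction}\label{sec:application}

Let $A$ be a bounded linear operator from $L^2(\Omega)$ to a Hilbert space containing the data $f$. Examples are convolutions with integrable kernels and the Radon transform with full, limited or finitely many angles.

\begin{corollary}
Let $\gamma>0$, $\eps_h\to0$ and $\eps_h/h\to\infty$. Restrict all gray values to $[0,1]$. Then $\gamma P_h(u)+\|Au-f\|^2$ has a minimizer for each $h$, and the minimal values converge to that of \eqref{eq:potts}. Every sequence of minimizers with $h\to0$ has a subsequence converging in $L^2(\Omega)$ to a solution of \eqref{eq:potts}.
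\end{corollary}

\begin{proof}
The discrete functional is lower semicontinuous on a compact set, so it has a minimizer. Comparison with $u=0$ bounds $P_h$ along minimizers. By \eqref{eq:peierls} and (F1), they are precompact in $L^1$. For values in $[0,1]$, convergence in $L^1$ and in $L^2$ coincide, so the data term is continuous. The assertions now follow from Theorem~\ref{thm:main}(b).
\end{proof}

\section{Conclusion}

We have shown that finitely many auxiliary states and nearest-neighbor interactions suffice for an exactly Euclidean surface tension on the square grid. With one slowly vanishing weight, they give a consistent discretization of the Euclidean Potts problem for bounded gray values. We have also shown that, under (W1)--(W3), every norm obtained with fixed weights and a freely minimized auxiliary variable is one of the finite-difference norms of \cite{SWFU}. The least number of ground states needed for a round Wulff shape in the plane remains open.

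\end{document}
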